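# How Often Should One Project? A Logarithmic Window for Two-Timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for linear two-timescale stochastic approximation are often obtained by projecting the iterates onto balls, either at every step or at exponentially sparse times. Here, we determine how the projection schedule affects the algorithm. Let the slow and fast stepsizes be $n^{-\alpha}$ and $n^{-\beta}$, with $1>\alpha>\beta>0$, and assume only that the solution is interior to the balls. If the gaps between projections are $O(n^\beta)$, the iterates need not converge; this happens to TDC even without noise. If the gaps are of order $n^\beta\ln n$ or larger, a fixed error in the slow iterate can have probability as large as $\exp(-n^{\beta+o(1)})$. Strictly between these two scales, that probability is at most $\exp(-n^{\alpha-o(1)})$ on every instance, and no schedule removes the $o(1)$. Inside this window, we prove a Bernstein-type bound with the decoupled rates $n^{-\alpha/2}$ and $n^{-\beta/2}$, valid from the first iteration and at every confidence level. Our conditions for convergence and for the exponent $\alpha$ are necessary and sufficient among all infinite schedules.

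## 1 Introduction

Stochastic Approximation (SA) solves equations from noisy samples and underlies much of Reinforcement Learning (RL). We study linear two-timescale SA, where a slow iterate $\theta_n\in\mathbb R^d$ and a fast iterate $w_n\in\mathbb R^d$ are updated by
$$
\begin{aligned}
\theta^-_{n+1}&=\theta_n+\alpha_n[h_1(\theta_n,w_n)+M^{(1)}_{n+1}],\\
w^-_{n+1}&=w_n+\beta_n[h_2(\theta_n,w_n)+M^{(2)}_{n+1}].
\end{aligned}\tag{1}
$$
Here $h_i(\theta,w)=v_i-\Gamma_i\theta-W_iw$, the $M^{(i)}_n$ are noise terms, and the superscript "$-$" marks a value before a possible projection. The main RL examples are GTD(0), GTD2 and TDC (Sutton, Maei, and Szepesvári 2009; Sutton et al. 2009).

The two iterates are known to decouple: their errors have orders $\sqrt{\alpha_n}$ and $\sqrt{\beta_n}$. This holds in distribution (Konda and Tsitsiklis 2004; Mokkadem and Pelletier 2006) and in mean square (Kaledin et al. 2020; Haque, Khodadadian, and Maguluri 2024).

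High-probability bounds are harder, because the noise grows with the iterates. Even with one timescale, such noise can rule out light tails (Chen, Maguluri, and Zubeldia 2023). For two timescales, Butyrin et al. (2025) bound the $L^p$ error of the unprojected slow iterate by $O(p^2\sqrt{\alpha_n})$, using stepsizes that depend on $p$. A common alternative is to project at every step (Xu, Zou, and Liang 2019; Singh, Borkar, and Moulines 2026).

Two papers are closest to ours. Dalal et al. (2018) project only at powers of $2$, with a fast radius large enough relative to the slow one. They bound the probability of a fixed error after time $n$ by $O(\exp(-cn^\beta))$. Dalal, Szörényi, and Thoppe (2020) project at the indices $k^k-1$ and impose no relation between the radii. They obtain the decoupled rates with probability $1-\delta$. However, their prefactors depend on $\delta$, and their bound starts at an index of order at least $(\ln(1/\delta))^{1/\beta}$. In both results, the fast stepsize governs the reliability of the slow iterate.

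In these works, the schedule is chosen to suit the proof. We ask which schedules are best for the algorithm. Liang et al. (2023) study the frequency of projections in a different problem, namely the limit law of one-timescale SA under linear equality constraints. In our setting the solution is interior, so one might expect the schedule to be immaterial.

### Our Contributions

Theorem 4 characterizes the schedules under which every instance converges, and those under which the slow iterate has the best possible tail exponent, $\alpha$. For regularly spaced projections, the latter are the schedules whose gaps near time $n$ satisfy
$$n^\beta\ll\text{gap}\ll n^\beta\ln n.$$
Both sparse schedules above have exponent exactly $\beta$. Moving into the window therefore reduces the worst-case number of iterations for a fixed accuracy from $(\ln(1/\delta))^{1/\beta+o(1)}$ to $(\ln(1/\delta))^{1/\alpha+o(1)}$.

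Theorem 5 gives the corresponding finite-time bound. We know of no earlier decoupled exponential bound under this noise model in which the algorithm, the constants and the starting index are all independent of $\delta$.

The proof splits the error into a sub-Gaussian part, the effect of projections, and the effect of rare excursions. A single random variable with an exponential tail controls all the excursions. Several ingredients are borrowed:

- Our change of variables is a form of the summation by parts used by Mokkadem and Pelletier (2006) and Dalal, Szörényi, and Thoppe (2020).
- The lock-in viewpoint comes from Borkar (2002) and Thoppe and Borkar (2019).
- We smooth the norm in the spirit of Pinelis (1994).
- Our probabilistic lower bounds force a run of unfavourable samples, as do those of Chen, Maguluri, and Zubeldia (2023).

The two edges of the window have different causes.

**Too Many Projections:** The fast iterate needs about $n^\beta$ steps to recover from a projection. If it is projected that often, it stays away from its equilibrium and the slow iterate follows the wrong drift.

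**Too Few Projections:** In $O(n^\beta\ln n)$ unlucky steps, the fast iterate can grow to size $n^{\alpha-\beta}$. One such excursion moves the slow iterate by a constant.

## 2 Main Result

We first give the assumptions and describe the schedules.

$\mathcal A_1$ **(Matrices).** The symmetric parts of $X_1=\Gamma_1-W_1W_2^{-1}\Gamma_2$ and $W_2$ have smallest eigenvalues $q_1>0$ and $q_2>0$. The common zero of $h_1$ and $h_2$ is denoted by $(\theta^*,w^*)$.

$\mathcal A_2$ **(Stepsizes).** $\alpha_n=(n+1)^{-\alpha}$ and $\beta_n=(n+1)^{-\beta}$ for fixed $1>\alpha>\beta>0$. We write $\eta_n=\alpha_n/\beta_n$.

$\mathcal A_3$ **(Radii).** $\|\theta^*\|<R_\theta$, $\|w^*\|<R_w$, $\|\theta_0\|\le R_\theta$ and $\|w_0\|\le R_w$.

**Definition 1 (Noise Condition).** The noise is *dominated* if both sequences are martingale differences for a filtration $\{\mathcal F_n\}$ and $\|M^{(i)}_{n+1}\|\le\bar m(1+\|\theta_n\|+\|w_n\|)$ for a constant $\bar m$.

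An *instance* consists of $h_1,h_2$, the radii, a deterministic initial point and dominated noise, subject to $\mathcal A_1$–$\mathcal A_3$. The *slow length* of an integer interval $[m,n)$ is $\sum_{j=m}^{n-1}\alpha_j$, and its *fast length* is $\sum_{j=m}^{n-1}\beta_j$.

**Definition 2 (Projection Schedule).** A schedule is an infinite set $S=\{n_1<n_2<\cdots\}$ of positive integers; put $n_0=0$. For $n\in S$, $\theta_n$ and $w_n$ are the Euclidean projections of $\theta_n^-$ and $w_n^-$ onto the origin-centred balls of radii $R_\theta$ and $R_w$. For other $n$, they equal $\theta_n^-$ and $w_n^-$.

The interval $[n_k,n_{k+1})$ is a *gap*, and $\tau_k$ is its fast length. The *age* $a_n$ of an index $n$ in this gap is the fast length of $[n_k,n)$.

Let $m\oplus T$ be the first $n$ for which $[m,n)$ has slow length at least $T$. For fixed $T$, we have $(m\oplus T)-m\sim Tm^\alpha$.

**Definition 3 (Clear Index).** For $T\ge1$, an index $m$ is *$T$-clear* if
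$$\sum_{m\le j<m\oplus T}\alpha_je^{-a_j}\le 1/T.\tag{2}$$
Let $\chi_T(n)$ be the largest $T$-clear index in $[1,n]$, or $1$ if there is none, and set
$$\sigma(S)=\inf_{T\ge1}\ \liminf_{n\to\infty}\frac{\ln\chi_T(n)}{\ln n}.$$

A clear index starts a long stretch in which few steps closely follow a projection. If $\tau_k\to\infty$, then for each $T$ all large indices are $T$-clear, so $\sigma(S)=1$. If $\sup_k\tau_k<\infty$, then no index is $T$-clear for large $T$. Both facts are checked in Appendix B.

Finally, let
$$p_n(\varepsilon)=\mathbb P\Big\{\sup_{j\ge n}\|\theta_j-\theta^*\|>\varepsilon\Big\}.$$
The *tail exponent* of an instance is the supremum of all $\rho\ge0$ such that $p_n(\varepsilon)=O(\exp(-n^\rho))$ for every $\varepsilon>0$. Let $\rho(S)$ be its infimum over all instances.

**Theorem 4 (Main Result).** *Let $S$ be any schedule.*

1. *The iterates converge to $(\theta^*,w^*)$ almost surely on every instance if and only if, for every $T$, there are infinitely many $T$-clear indices.*
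2. *If $\tau_k=o(\ln n_k)$, then $\rho(S)=\alpha\,\sigma(S)$.*
3. *If $\tau_k$ is not $o(\ln n_k)$, then $\rho(S)\le\beta$. Equality holds if $\sigma(S)=1$ and $\ln n_{k+1}/\ln n_k\to1$.*

*In particular, $\rho(S)=\alpha$ if and only if $\sigma(S)=1$ and $\tau_k=o(\ln n_k)$.*

| Gap $n_{k+1}-n_k$ | Examples | Worst-case behaviour |
|---|---|---|
| $O(n_k^\beta)$ | projecting at every step | no convergence |
| $\gg n_k^\beta$ and $\ll n_k^\beta\ln n_k$ | gaps $\lceil n_k^\beta\ln\ln n_k\rceil$ | $\rho(S)=\alpha$ |
| $\Omega(n_k^\beta\ln n_k)$ | projecting at $2^k$, or at $k^k-1$ | $\rho(S)\le\beta$, with equality in both examples |

*Table 1: The three regimes.*

The finite-time bound involves one more parameter. Let $\Lambda_*$ be the infimum of those $\Lambda>0$ for which there is a constant $C$ such that, for all large $n$, almost surely
$$\|w^-_{n+1}-w^*\|\le(1+\Lambda\beta_n)\|w_n-w^*\|+C\beta_n(1+\|\theta_n-\theta^*\|).\tag{3}$$
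Since $\|I-\beta_nW_2\|\le1$ eventually, $\Lambda_*\le\bar m$. Fix $\Lambda>\Lambda_*$ and put
$$H_n=\exp\big(\Lambda\max_{j\le n}a_j\big),\qquad \ell_n=\ln\frac{n+2}{\delta}.$$

**Theorem 5 (Finite-Time Bound).** *Suppose $\tau_k\to\infty$ and $H_n=O(n^{\alpha-\beta})$. There is a constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n\ge0$,*
$$\|\theta_n-\theta^*\|\le C\big(\sqrt{\alpha_n\ell_n}+H_n\alpha_n\ell_n\big),\tag{4}$$
$$\|w_n-w^*\|\le C\big(\sqrt{\beta_n\ell_n}+H_n\beta_n\ell_n\big).\tag{5}$$
*If instead one projects at every step and $R_w\ge\|w^*\|+4R_\theta\|\Gamma_2\|/q_2$, both bounds hold without their second terms.*

### Comments on Main Result

1. Inside the window, $H_n=n^{o(1)}$ on every instance. The schedule $n_1=3$, $n_{k+1}=n_k+\lceil n_k^\beta\ln\ln n_k\rceil$ depends only on $\beta$ and gives $H_n=O((\ln n)^\Lambda)$. The first term of (4) then dominates until $\ln(1/\delta)$ is within a polylogarithmic factor of $n^\alpha$.

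2. The last statement of Theorem 5 shows that frequent projection is safe if $R_w$ is tuned to the matrices. The upper edge of the window persists under that condition on the radii, since our example for it has $\Gamma_2=0$.

### 2.1 Tightness

No schedule allows the second term of (4) to be dropped on all instances. Also, at the upper edge of the window, the loss described by $H_n$ is exact in the exponent.

**Proposition 6 (Lower Bound).**

1. *For every schedule, there is an instance with $\liminf_n n^{-\alpha}\ln(1/p_n(1/4))=0$.*
2. *Suppose $\tau_k\sim\lambda\ln n_k$ with $\lambda>0$, and let $\Lambda>0$. The smallest tail exponent among instances with $\Lambda_*\le\Lambda$ is $\max\{\alpha-\lambda\Lambda,\beta\}$.*

*Proof.* See Appendix A. ∎

## 3 Applications to Reinforcement Learning

### 3.1 Background

Consider policy evaluation with linear features and discount factor $\gamma$. The samples $(\phi_n,r_n,\phi'_n)$ are iid and consist of a feature vector, a reward and a next-state feature vector, each of norm at most $1$. We assume that $A=\mathbb E[\phi(\phi-\gamma\phi')^\top]$ and $\Sigma=\mathbb E[\phi\phi^\top]$ are invertible. States need not be drawn from the stationary distribution, so off-policy sampling is allowed.

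GTD(0) has $W_2=I$, while GTD2 and TDC have $W_2=\Sigma$. In each case, $X_1=A^\top W_2^{-1}A$ and $w^*=0$. The noise is affine in the iterates with bounded, centred, iid coefficients, so it is dominated. The fast update multiplies $w_n$ by $(1-\beta_n)I$ or by $I-\beta_n\phi_n\phi_n^\top$. Both have norm at most $1$, so $\Lambda_*=0$.

### 3.2 The TDC Algorithm

With $\Delta_n=r_n+\gamma\theta_n^\top\phi_n'-\theta_n^\top\phi_n$, the TDC update is
$$\theta^-_{n+1}=\theta_n+\alpha_n(\Delta_n\phi_n-\gamma\phi_n'\phi_n^\top w_n),\qquad w^-_{n+1}=w_n+\beta_n(\Delta_n-\phi_n^\top w_n)\phi_n.$$
Following the example of Tsitsiklis and Van Roy (1996), take a single transition with $\phi=1/2$, $\phi'=1$ and zero reward. Let $\gamma=(1+\kappa)/2$ with $0<\kappa\le1/4$. Then
$$\theta^-_{n+1}=\theta_n+\tfrac{\alpha_n}4\big(\kappa\theta_n-(1+\kappa)w_n\big),\qquad w^-_{n+1}=w_n+\tfrac{\beta_n}4(\kappa\theta_n-w_n).\tag{6}$$
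We use $R_\theta=1$, $R_w=\kappa/4$ and $(\theta_0,w_0)=(1,0)$. The solution lies at the centre of both balls.

It is known that projections can create spurious limits (Kushner and Yin 1997), and that shrinking $w_n$ moves TDC towards TD(0) (Ghiassian et al. 2020). Example (6) shows exactly which schedules let this effect prevent convergence.

**Corollary 7.** *Let $R_\theta>\|\theta^*\|$ and $R_w>0$.*

1. *If $\tau_k\to\infty$ and $\tau_k=O(\ln n_k)$, then GTD(0), GTD2 and TDC satisfy (4) and (5) with $H_n$ replaced by $(n+1)^h$, for any fixed $h>0$.*
2. *TDC converges to the solution almost surely, for all such problems, radii and initial points in the balls, if and only if $S$ has infinitely many $T$-clear indices for every $T$.*

*Proof.* For the first statement, apply Theorem 5 with a small $\Lambda$. The second follows from Theorem 4(1), whose necessity part is proved using only (6). ∎

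## 4 Outline of Proof of the Main Result

We state four lemmas and deduce the positive results from them. The lemmas are proved in Appendix C, and the negative results in Appendix A.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the instance, the schedule, $\alpha$, $\beta$ and $\Lambda$, but not on $m$, $n$ or $\delta$.

### 4.1 One Contraction for Both Iterates

Let $x_n=\theta_n-\theta^*$, $y_n=w_n-w^*$ and $N_n=1+\|x_n\|+\|y_n\|$. Put $G=W_1W_2^{-1}$ and $g=1+\|G\|$. For $n\ge1$, define
$$\hat y_n=\eta_{n-1}y_n,\qquad u_n=x_n-G\hat y_n,\qquad z_n=(u_n,\hat y_n),\qquad J_n=\|w_n^--w_n\|.$$
Note that $\|x_n\|\le g\|z_n\|$.

**Lemma 8.** *There are an index $n^*$, matrices $F_n$, and martingale differences $\zeta_{n+1}$ with $\|\zeta_{n+1}\|\le CN_n$, such that for $n\ge n^*$,*
$$\|z_{n+1}\|\le\|F_nz_n+\alpha_n\zeta_{n+1}\|+\|G\|\eta_nJ_{n+1},\qquad\|F_n\|\le e^{-q_1\alpha_n/2}.\tag{7}$$
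*For these $n$, also $\|z_n\|\le N_n$, and $\|z_n\|\le2R_\theta+1$ if $n\in S$.*

Thus only the projection of $w_n$ disturbs the contraction. We now fix the constants
$$r=R_w-\|w^*\|,\qquad\mu=\|\Gamma_2\|/q_2,\qquad K_0=g(2R_\theta+2),$$
$$K=1+K_0+(4R_w^2+\mu^2K_0^2+r^2)^{1/2}.$$
Choose $\xi>0$ with $\mu\xi\le r/2$, and $L\ge1$ with $e^{-q_2L}K^2\le r^2/4$. Let
$$e_{j+1}=\|G\|\eta_jJ_{j+1}+\alpha_j\|\zeta_{j+1}\|\mathbf 1\{N_j>K\},\qquad\Phi_{m,n}=\exp\Big(-\frac{q_1}2\sum_{j=m}^{n-1}\alpha_j\Big).$$
For $n^*\le m\le n$, define $Y_{m,n}$ by
$$\|z_n\|=\Phi_{m,n}\|z_m\|+\sum_{j=m}^{n-1}\Phi_{j+1,n}e_{j+1}+Y_{m,n},\tag{8}$$
and put $Y_n=\max_{n^*\le m\le n}Y_{m,n}$. Applying Lemma 14 of Appendix B to (7), with the bounded noise $\zeta_{j+1}\mathbf 1\{N_j\le K\}$, gives
$$\mathbb P\{Y_{m,n}>t\mid\mathcal F_m\}\le4e^{-ct^2/\alpha_n},\qquad t>0.\tag{9}$$

### 4.2 Good and Bad Blocks

Expanding the square and using Young's inequality gives
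$$\|y^-_{j+1}\|^2\le(1-q_2\beta_j)\|y_j\|^2+q_2\beta_j\mu^2\|x_j\|^2+2\beta_j\langle y_j,M^{(2)}_{j+1}\rangle+C\beta_j^2N_j^2.$$
Enlarge $n^*$ so that $q_2\beta_{n^*}<1$, and set
$$\Psi_{m,n}=\prod_{j=m}^{n-1}(1-q_2\beta_j),\qquad U_{m,n}=\sum_{j=m}^{n-1}2\beta_j\Psi_{j+1,n}\langle y_j,M^{(2)}_{j+1}\rangle\mathbf 1\{N_j\le K\}.$$
Projection does not increase $\|y_j\|$, and $\sum_jq_2\beta_j\Psi_{j+1,n}\le1$. Hence, if $N_j\le K$ on $[m,n)$,
$$\|y_n^-\|^2\le\Psi_{m,n}\|y_m\|^2+\mu^2\max_{m\le j<n}\|x_j\|^2+U_{m,n}+CK^2\beta_m.\tag{10}$$
Enlarge $n^*$ again so that the last term is at most $r^2/4$ for $m\ge n^*$. The Azuma–Hoeffding inequality and (16) in Appendix B give
$$\mathbb P\{|U_{m,n}|>t\mid\mathcal F_m\}\le2e^{-ct^2/\beta_n}.\tag{11}$$

Let $b_0$ be the first element of $S$ that is at least $n^*$. Let $b_{i+1}$ be the first element of $S$ for which the *block* $[b_i,b_{i+1})$ has fast length at least $L$. This block is *good* if $N_j\le K$ and $|U_{b_i,j+1}|\le r^2/12$ for all $j$ in it. Otherwise it is *bad*. Define
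$$\Xi=\sum_{i\ge0}b_i^\beta\,\mathbf 1\{\text{block }i\text{ is bad}\}.$$

**Lemma 9.** *For every schedule and $t\ge0$, $\mathbb P\{\Xi\ge t\}\le Ce^{-ct}$.*

Call a step $j\ge b_1$ *sound* if its block and the preceding block are both good. For $m\ge b_1$, let $B_{m,n}$ be the part of the sum in (8) that comes from unsound steps. The next two lemmas hold pathwise.

**Lemma 10.**

1. *Let $j$ be sound, and let $j^\circ$ be the largest index for which $[j^\circ,j+1)$ has fast length at least $L$. If $\|x_i\|\le\xi$ on $[j^\circ,j]$, then $e_{j+1}=0$.*
2. *For each $D$, there is a $T$ such that the following holds for all large $T$-clear $m$ and all $n\ge2m$. If $\|z_m\|\le D$, and $Y_j+B_{m,j}\le\xi/(2g)$ for $m\le j\le n$, then*
$$\|x_n\|\le g(Y_n+B_{m,n})+1/n.$$

**Lemma 11.** *If $H_n=O(n^{\alpha-\beta})$, then $b_{i+1}/b_i\to1$ and*
$$\|x_n\|+\|z_n\|\le C,\qquad\|y_n\|\le CH_n,\qquad B_{m,n}\le C\alpha_nH_n\Xi.$$

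### 4.3 Proof of Theorem 4: Positive Statements

Fix an instance and $\varepsilon>0$; constants may now depend on $\varepsilon$. Let $t=\min\{\xi,\varepsilon\}/(4g)$. By (9) and a union bound, $\sup_{n\ge m}Y_n\le t$ except with probability $Ce^{-cm^\alpha}$.

Let $b(m)$ be the start of the block preceding the one that contains $m$. If $\Xi<b(m)^\beta$, all blocks from $b(m)$ onwards are good. Then $\|z_m\|\le K$ and $B_{m,n}=0$ for all $n$. Lemmas 9 and 10 therefore give a $T$ such that, for all large $T$-clear $m$,
$$p_{2m}(\varepsilon)\le C\exp\big(-c\,b(m)^\beta\big).\tag{12}$$
If $H_n=O(n^h)$ with $0\le h\le\alpha-\beta$, Lemma 11 gives $\|z_m\|\le C$ and $\sup_nB_{m,n}\le Cm^{h-\alpha}\Xi$. The latter is at most $t$ unless $\Xi\ge cm^{\alpha-h}$. So, for a suitable $T$ and all large $T$-clear $m$,
$$p_{2m}(\varepsilon)\le C\exp(-cm^{\alpha-h}).\tag{13}$$

*Statement 1.* Let $m\to\infty$ along $T$-clear indices in (12). Since $b(m)\to\infty$, we get $x_n\to0$ almost surely. Almost surely, $\Xi<\infty$, so $N_j\le K$ eventually. By (11) and the Borel–Cantelli lemma, $U_{m,n}\to0$ almost surely for every $m$. Letting $n\to\infty$ and then $m\to\infty$ in (10) gives $y_n\to0$.

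*Statement 2.* Here (13) holds for every small $h>0$. If $\sigma(S)>0$, take $m=\chi_T(\lfloor n/2\rfloor)\ge n^{\sigma(S)-o(1)}$ and use $p_n\le p_{2m}$. This gives $\rho(S)\ge\alpha\sigma(S)$, which is trivial when $\sigma(S)=0$.

*Statement 3.* For large $i$, the last gap of block $i$ starts before $2b_i$. Thus $\ln n_{k+1}/\ln n_k\to1$ implies $\ln b_{i+1}/\ln b_i\to1$, and so $b(m)=m^{1-o(1)}$. If $\sigma(S)=1$, then (12) with the same choice of $m$ gives $\rho(S)\ge\beta$. ∎

### 4.4 Proof of Theorem 5

The fast error satisfies
$$
\begin{aligned}
\|y_{j+1}\|\le{}&\big\|(I-\beta_jW_2)y_j+\beta_jM^{(2)}_{j+1}\mathbf 1\{N_j\le K\}\big\|\\
&+\beta_j\|\Gamma_2x_j\|+\beta_j\|M^{(2)}_{j+1}\|\mathbf 1\{N_j>K\},
\end{aligned}
$$
and $\|I-\beta_jW_2\|\le e^{-q_2\beta_j/2}$ for large $j$. Let $Y'_{m,n}$ be the remainder that Lemma 14 defines for this recursion. By Lemmas 9 and 14 and a union bound, with probability at least $1-\delta$,
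$$\Xi\le C\ln(2/\delta),\qquad Y_n\le C\sqrt{\alpha_n\ell_n},\qquad Y'_{\lfloor n/2\rfloor,n}\le C\sqrt{\beta_n\ell_n}$$
for all large $n$. Here and below, "large" does not depend on $\delta$. We work on this event and put $m=\lfloor n/2\rfloor$.

Let $E_n=\sqrt{\alpha_n\ell_n}+H_n\alpha_n\ell_n$. Since $H_j$ and $\ell_j$ are nondecreasing, Lemma 11 gives $Y_j+B_{m,j}\le C'E_n$ on $[m,n]$ for a constant $C'$. If $n$ is large and $C'E_n\le\xi/(2g)$, then Lemma 10(2) gives (4), because every large $m$ is $T$-clear. Otherwise $E_n\ge c$, and (4) follows from $\|x_n\|\le C$.

If $n$ is large and $\Xi<(n/3)^\beta$, every block meeting $[m,n]$ is good. Then
$$\|y_n\|\le Ke^{-cn^{1-\beta}}+C\max_{m\le j<n}\|x_j\|+Y'_{m,n},$$
and (5) follows from (4). Otherwise $\beta_n\ell_n\ge c$, and (5) follows from $\|y_n\|\le CH_n$.

For projection at every step, $H_n=1$ and $\|x_n\|\le2R_\theta$. The condition on $R_w$ allows the choice $\xi=2R_\theta$. By Lemma 10(1), sound steps then contribute nothing to (8). This gives (4) without using a clear index, and (5) follows as above. Both errors are bounded, and $\min\{1,s\}\le\sqrt s$, so the second terms can be dropped. ∎

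## 5 Discussion

The projection schedule decides whether decoupling extends from typical errors to rare ones. When the radii are only known to contain the solution, neither projecting at every step nor projecting at exponentially sparse times achieves this. Gaps slightly longer than the relaxation time of the fast iterate do.

Unlike Dalal, Szörényi, and Thoppe (2020), we have not made the constants explicit. In Theorem 4(3), we also leave open the value of $\rho(S)$ for schedules that fail the two conditions for equality.

Lemma 8 uses positive definiteness to make the drift contract in the norm used for projecting. It would be interesting to know whether any window remains when $-X_1$ and $-W_2$ are merely Hurwitz. Markov noise, and separate schedules for the two iterates, are further directions.

## A Proofs of the Lower Bounds

### A.1 Too Many Projections

**Lemma 12.** *Let $T\ge1$ and $\kappa\le1/(8T(T+1))$. Suppose the iterates follow (6) on $[m,n)$, where $m\in S\cup\{0\}$ and $\theta_m=1$. Suppose also that, for some $m'\in[m,n]$, no index in $[m',n)$ is $T$-clear and $\kappa^2\sum_{j=m}^{m'-1}\alpha_j\le1/2$. Then $\theta_j\ge1/2$ on $[m,n]$.*

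*Proof.* Let $Q_j=(\kappa+2\kappa^2)\theta_j-(1+\kappa)w_j$. From (6),
$$\theta^-_{j+1}=\theta_j+\tfrac{\alpha_j}4(Q_j-2\kappa^2\theta_j),$$
$$Q^-_{j+1}=Q_j+\tfrac{\alpha_j}4(\kappa+2\kappa^2)(Q_j-2\kappa^2\theta_j)-\tfrac{\beta_j}4(Q_j-\kappa^2\theta_j).$$
We have $2(\kappa+2\kappa^2)\le1$ and $\alpha_j\le\beta_j\le1$. So, whenever $\theta_j,Q_j\ge0$,
$$Q^-_{j+1}\ge(1-\beta_j/4)Q_j\ge e^{-\beta_j}Q_j.$$
If $j\in S\cup\{0\}$ and $\theta_j\ge1/2$, then $w_j\le\kappa/4$ gives $Q_j\ge\kappa/4$.

Assume inductively that $\theta_j\ge1/2$ on $[m,l)$, where $l\le n$. On this interval, $Q_j\ge\kappa e^{-a_j}/4$. Put
$$d_j=(1-\theta_j)_+,\qquad f_j=\alpha_j\big(\kappa^2/2-\kappa e^{-a_j}/16\big).$$
Then
$$\theta^-_{j+1}\ge(1-\kappa^2\alpha_j/2)(1-d_j)+\kappa\alpha_je^{-a_j}/16\ge1-d_j-f_j.$$
Since $\theta_{j+1}\ge\min\{1,\theta^-_{j+1}\}$, we get $d_{j+1}\le(d_j+f_j)_+$. As $d_m=0$, it follows that
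$$d_l\le\max_{m\le i\le l}\sum_{j=i}^{l-1}f_j.$$

In any of these sums, the steps before $m'$ contribute at most $1/4$. Cut the remaining steps into consecutive intervals $[i',i'\oplus T)$ and a remainder of slow length less than $T$. Inequality (2) fails on each full interval, so that interval contributes at most $\kappa^2(T+1)/2-\kappa/(16T)\le0$. The remainder contributes at most $\kappa^2T/2\le1/4$. Hence $d_l\le1/2$. ∎

### A.2 Too Few Projections

Let $s_n,s'_n$ be independent uniform signs. For $\Lambda>0$, consider
$$\theta^-_{n+1}=\theta_n+\alpha_n(w_n-\theta_n),\qquad w^-_{n+1}=w_n+\beta_n\big[-w_n+(1+\Lambda)s_{n+1}w_n+s'_{n+1}\big],\tag{14}$$
started at the origin, with $R_\theta=R_w=1$. Here $X_1=W_2=1$, $\Gamma_2=0$, and the solution is the origin. Also $|w^-_{n+1}|\le(1+\Lambda\beta_n)|w_n|+\beta_n$, so $\Lambda_*\le\Lambda$.

**Lemma 13.** *Let $0<\Lambda'<\Lambda$, let $m$ be large, and put $\hat a_j=\min\{a_j,\sum_{i=m}^{j-1}\beta_i\}$. If*
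$$\sum_{j=m}^{n-1}\alpha_je^{\Lambda'\hat a_j}\ge1,\tag{15}$$
*then instance (14) satisfies $p_m(1/4)\ge4^{-(n-m+\lceil m^\beta\rceil)}$.*

*Proof.* Let $m_0=m-\lceil m^\beta\rceil$ and condition on $\mathcal F_{m_0}$. By symmetry, assume $w_{m_0}\ge0$. With the stated probability, all signs used in the steps $[m_0,n)$ are positive. On this event, $w^-_{j+1}=(1+\Lambda\beta_j)w_j+\beta_j$.

The interval $[m_0,m)$ has fast length at least $1$, so $w_j\ge1$ on $[m,n]$. For large $m$, we have $1+\Lambda\beta_j\ge e^{\Lambda'\beta_j}$, and hence $w_j\ge e^{\Lambda'\hat a_j}$ on $[m,n]$.

Suppose $|\theta_j|\le1/4$ throughout $[m,n]$. Then no projection changes $\theta_j$ there, and
$$\tfrac12\ge\theta_n-\theta_m\ge\tfrac34\sum_{j=m}^{n-1}\alpha_jw_j\ge\tfrac34,$$
a contradiction. ∎

### A.3 Proof of Theorem 4: Negative Statements

*Statement 1.* Suppose no index from $m'$ onwards is $T$-clear. Apply Lemma 12 with $m=0$ and $\kappa$ small enough. It gives $\theta_n\ge1/2$ for all $n$, whereas $\theta^*=0$.

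*Statement 2.* Condition (15) always holds for $n=m\oplus1$. Thus $p_m(1/4)\ge e^{-Cm^\alpha}$ for instance (14), and $\rho(S)\le\alpha$. This settles the case $\sigma(S)=1$.

Now let $\sigma(S)<s<1$. For some $T$, there are infinitely many $n$ for which $[n^s,n]$ has no $T$-clear index. Choose large such $n$ so that these intervals are disjoint. The slow length of gap $k$ is at most $\eta_{n_k}\tau_k$, which tends to $0$. So, for each chosen $n$, there are $m_0<m$ in $S\cap[n^s,2n^s]$ for which $[m_0,m)$ has slow length in $[2,3]$.

Take (6) with $\kappa=1/(8T(T+1))$. On the intervals $[m_0,m)$ only, add the noise $M^{(1)}_{j+1}=s_{j+1}(1+|\theta_j|+|w_j|)$. All signs in one such interval are positive with probability at least $\exp(-Cn^{s\alpha})$. In that case $\theta_{j+1}\ge\min\{1,\theta_j+\alpha_j\}$ on the interval. Since $\theta_{m_0}\ge-1$, this gives $\theta_m=1$.

Lemma 12 with $m'=m$ now yields $\theta_n\ge1/2$. Therefore $\rho(S)\le s\alpha$. Let $s\downarrow\sigma(S)$.

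*Statement 3.* For some $\lambda>0$, we have $\tau_k\ge2\lambda\ln n_k$ infinitely often. For such $k$, let $m=n_k$ and $n=m+\lceil\frac32\lambda m^\beta\ln m\rceil$. When $k$ is large, $[m,n)$ lies within one gap and $\hat a_{n-1}\ge\lambda\ln m$.

Take $\Lambda'=1/\lambda$ and $\Lambda=2/\lambda$. The last term in (15) is then at least $\alpha_{n-1}m\ge1$. Hence $p_m(1/4)\ge\exp(-Cm^\beta\ln m)$ infinitely often, and $\rho(S)\le\beta$. ∎

### A.4 Proof of Proposition 6

*Statement 1.* If the condition in Theorem 4(1) fails, instance (6) with small $\kappa$ has $p_n(1/4)=1$ for all $n$.

Otherwise, use (14) with $\Lambda=2$ and $\Lambda'=1$. Fix $T\ge2$, let $m$ be a large $T$-clear index, and put $n=m\oplus\sqrt{2/T}$. By (2) and (17),
$$\sum_{j=m}^{n-1}\alpha_je^{-\hat a_j}\le1/T+2\eta_m\le2/T.$$
Since $(\sum_{j=m}^{n-1}\alpha_j)^2\ge2/T$, the Cauchy–Schwarz inequality gives (15). The lower limit in the statement is therefore at most $\sqrt{2/T}\,\ln4$. Let $T\to\infty$.

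*Statement 2.* Here $\sigma(S)=1$, $n_{k+1}/n_k\to1$, and $\max_{j\le n}a_j\le(\lambda+o(1))\ln n$. By Theorem 4(3), every instance has exponent at least $\beta$. If $\lambda\Lambda<\alpha-\beta$ and $\Lambda_*\le\Lambda$, then (13) applies with any $h$ slightly larger than $\lambda\Lambda$. The exponent is then at least $\alpha-\lambda\Lambda$.

For the converse, use (14) with $m\in S$ large. Each gap inside $[m,2m]$ has $m^{\beta+o(1)}$ steps. If its fast length is $\tau$, its contribution to (15) is at least
$$\eta_{2m}e^{-\Lambda'}\int_0^\tau e^{\Lambda't}\,dt=m^{\beta-\alpha+\lambda\Lambda'+o(1)}.$$
Taking enough consecutive gaps, we satisfy (15) with $n-m\le m^{\max\{\alpha-\lambda\Lambda',\beta\}+o(1)}$; in particular, $n\le2m$. Apply Lemma 13 and let $\Lambda'\uparrow\Lambda$. ∎

## B Preliminaries

Let $\gamma_j$ be either stepsize sequence, let $q>0$, and put $P_{m,n}=\exp(-q\sum_{j=m}^{n-1}\gamma_j)$. Then
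$$P_{j,n}\gamma_j\le C\gamma_n\quad(j\le n),\qquad\sum_{j<n}P_{j+1,n}\gamma_j\le C,\qquad\sum_{j<n}P_{j+1,n}^2\gamma_j^2\le C\gamma_n.\tag{16}$$
The first bound holds because $\gamma_j/\gamma_{j+1}=1+O(1/j)\le e^{q\gamma_j}$ for large $j$. The second follows by summing $P_{j+1,n}-P_{j,n}\ge c\gamma_jP_{j+1,n}$. The third combines the first two.

Since $b\le2(1-e^{-b})$ on $[0,1]$, telescoping also gives
$$\sum_{j\ge m}\beta_j\exp\Big(-\sum_{i=m}^{j-1}\beta_i\Big)\le2.\tag{17}$$

We can now check the two facts stated after Definition 3. For fixed $T$, the interval $[m,m\oplus T)$ has fast length $O(1/\eta_m)$. If $\tau_k\to\infty$, it meets $o(1/\eta_m)$ gaps. By (17), each contributes at most $2\eta_m$ to the sum in (2), so that sum tends to $0$. If instead $\sup_k\tau_k=\bar\tau<\infty$, the sum is at least $Te^{-\bar\tau}$, which exceeds $1/T$ for large $T$.

**Lemma 14.** *Suppose that, for $j\ge m$,*
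$$\|z_{j+1}\|\le\|f_j+\gamma_j\zeta_{j+1}\|+e_{j+1}.$$
*Here $f_j$ is $\mathcal F_j$-measurable with $\|f_j\|\le e^{-q\gamma_j}\|z_j\|$, the $\zeta_{j+1}$ are martingale differences of norm at most $D>0$, and $e_{j+1}\ge0$. Then the remainder*
$$Y=\|z_n\|-P_{m,n}\|z_m\|-\sum_{j=m}^{n-1}P_{j+1,n}e_{j+1}$$
*satisfies $\mathbb P\{Y>t\mid\mathcal F_m\}\le4e^{-ct^2/\gamma_n}$ for all $t>0$.*

*Proof.* Assume $n>m$, and set
$$V=D^2\sum_{j=m}^{n-1}P_{j+1,n}^2\gamma_j^2,\qquad\lambda_j=P_{j,n}/\sqrt V,\qquad\varphi(z)=\sqrt{1+\|z\|^2}.$$
The function $\varphi$ is increasing and $1$-Lipschitz in $\|z\|$, and its Hessian is at most $I$. Since $\lambda_{j+1}\|f_j\|\le\lambda_j\|z_j\|$,
$$
\begin{aligned}
\varphi(\lambda_{j+1}z_{j+1})\le{}&\varphi(\lambda_jz_j)+\lambda_{j+1}\gamma_j\langle\nabla\varphi(\lambda_{j+1}f_j),\zeta_{j+1}\rangle\\
&+\tfrac12\lambda_{j+1}^2\gamma_j^2D^2+\lambda_{j+1}e_{j+1}.
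\end{aligned}
$$
Sum over $j$ and use $\|z\|\le\varphi(z)\le1+\|z\|$. This gives $Y\le\frac32\sqrt V+Z$, where $Z$ is a sum of martingale differences bounded by $D\gamma_jP_{j+1,n}$.

For $t\ge3\sqrt V$, the Azuma–Hoeffding inequality bounds the probability by $e^{-t^2/(8V)}$. For smaller $t$, we have $4e^{-t^2/(8V)}\ge1$. Finally, $V\le C\gamma_n$ by (16). ∎

## C Proofs of Lemmas 8–11

### Proof of Lemma 8

Let $\varrho_n=\eta_n/\eta_{n-1}=1-O(1/n)$. Using $h_i(\theta_n,w_n)=-\Gamma_ix_n-W_iy_n$ and $GW_2=W_1$, we obtain
$$u^-_{n+1}=(I-\alpha_nX_1)u_n+[(1-\varrho_n)I-\alpha_nX_1]G\hat y_n+\alpha_n(M^{(1)}_{n+1}-GM^{(2)}_{n+1}),$$
$$\hat y^-_{n+1}=-\alpha_n\Gamma_2u_n+[\varrho_n(I-\beta_nW_2)-\alpha_n\Gamma_2G]\hat y_n+\alpha_nM^{(2)}_{n+1}.$$
Write this as $z^-_{n+1}=F_nz_n+\alpha_n\zeta_{n+1}$. Since $1/n=O(\alpha_n)$,
$$
\begin{aligned}
\|F_n(u,y)\|^2\le{}&(1-2q_1\alpha_n+C\alpha_n^2)\|u\|^2+C\alpha_n\|u\|\|y\|\\
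&+(1-2q_2\beta_n+C\beta_n^2+C\alpha_n)\|y\|^2.
\end{aligned}
$$
The cross term is at most $\frac12q_1\alpha_n\|u\|^2+C\alpha_n\|y\|^2$. As $\alpha_n=o(\beta_n)$, it follows that $\|F_n\|^2\le1-q_1\alpha_n$ for large $n$.

Suppose now that $n+1\in S$. Then $\|\hat y_{n+1}\|\le\|\hat y^-_{n+1}\|$ and $\|\hat y_{n+1}\|\le2R_w\eta_n$. For large $n$, the point $\theta^*+G\hat y_{n+1}$ therefore lies in the $\theta$-ball. Projecting $\theta^-_{n+1}$ does not increase its distance to this point, so
$$\|u_{n+1}\|\le\|x^-_{n+1}-G\hat y_{n+1}\|\le\|u^-_{n+1}\|+\|G\|\eta_nJ_{n+1}.$$
This proves (7). The last two claims follow from $\|z_n\|\le\|x_n\|+g\eta_{n-1}\|y_n\|$. ∎

### Proof of Lemma 9

Let $b=b_i$ and condition on $\mathcal F_b$. By (9), (11) and a union bound, except with probability $Ce^{-cb^\beta}$,
$$Y_{m,n}\le1\quad\text{and}\quad|U_{b,n}|\le r^2/12\qquad\text{for all }b\le m\le n.$$
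On this event, we show by induction that $\|x_n\|\le K_0$ and $N_n\le K$ for all $n\ge b$. This holds at $n=b$, since $b\in S$.

Suppose it holds on $[b,n)$, and let $m$ be the last element of $S$ in $[b,n]$. Then $e_{j+1}=0$ on $[m,n)$. By (8) and Lemma 8, $\|z_n\|\le2R_\theta+2$, so $\|x_n\|\le K_0$. Next, (10) on $[b,n)$ gives $\|y_n\|^2\le4R_w^2+\mu^2K_0^2+r^2$. Hence $N_n\le K$.

Let $I_i$ indicate that block $i$ is bad. We have shown that $\mathbb P\{I_i=1\mid\mathcal F_{b_i}\}\le Ce^{-cb_i^\beta}$. Since $I_i$ is $\mathcal F_{b_{i+1}}$-measurable, successive conditioning gives
$$\mathbb Ee^{c\Xi/2}\le\prod_i\big(1+Ce^{-cb_i^\beta/2}\big)<\infty.$$
The product converges because the $b_i$ are distinct integers. Markov's inequality completes the proof. ∎

### Proof of Lemma 10

*Statement 1.* The index $j^\circ$ lies in the block of $j$ or in the preceding block, and both are good. The identity $U_{m,n}=\Psi_{l,n}U_{m,l}+U_{l,n}$ expresses $U_{j^\circ,j+1}$ through at most three sums that start at the beginning of one of these blocks and stay within it. Thus $|U_{j^\circ,j+1}|\le r^2/4$.

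Apply (10) on $[j^\circ,j+1)$. Each of its four terms is at most $r^2/4$, so $\|y^-_{j+1}\|\le r$ and $J_{j+1}=0$. Since $N_j\le K$, we get $e_{j+1}=0$.

*Statement 2.* For a sound step $j$, the term $e_{j+1}$ vanishes unless $j+1=n_{k+1}$ for some $k$. In that case, the gap $[n_k,n_{k+1})$ lies in a good block. Both $w_{n_k}$ and $w^*$ belong to the $w$-ball, so
$$J_{j+1}\le\min\{\|w^-_{j+1}-w_{n_k}\|,\|y^-_{j+1}\|\}\le C\min\{\tau_k,1\}.$$
Moreover,
$$\min\{\tau_k,1\}\le2(1-e^{-\tau_k})\le2\sum_{i=n_k}^j\beta_ie^{-a_i}.$$
Since $\eta_i$ decreases,
$$e_{j+1}\le C\min\Big\{\eta_j,\ \sum_{i=n_k}^j\alpha_ie^{-a_i}\Big\}.$$
Use the first bound for the gap containing $m$, and the second for later gaps. If $m$ is $T$-clear, the sum of $e_{j+1}$ over the sound steps in $[m,m\oplus T)$ is then at most $C_1(\eta_m+1/T)$. The constant $C_1$ does not depend on $T$.

Choose $T\ge4$ so that
$$De^{-q_1T/4}+2C_1/T\le\xi/(2g),$$
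and take $m$ so large that $\eta_m\le\min\{1/T,1/L\}$. The interval $[m\oplus\frac T2,m\oplus T)$ has slow length at least $1$, and hence fast length at least $L$.

Suppose $j$ is the first sound step in $[m\oplus T,n)$ with $e_{j+1}\ne0$. For $m\oplus\frac T2\le i\le j$, equation (8) gives
$$\|z_i\|\le De^{-q_1T/4}+2C_1/T+B_{m,i}+Y_i\le\xi/g.$$
Thus $\|x_i\|\le\xi$ on $[j^\circ,j]$, which contradicts Statement 1. So no such step exists, and
$$\|z_n\|\le(D+2C_1/T)\,\Phi_{m\oplus T,n}+B_{m,n}+Y_n.$$
For large $m$ and $n\ge2m$, we have $m\oplus T\le3n/4$. The first term is then at most $Ce^{-cn^{1-\alpha}}\le1/(gn)$. ∎

### Proof of Lemma 11

Choose $\Lambda'\in(\Lambda_*,\Lambda)$, and let $V_n=\|y_n\|+C_0(1+\|x_n\|)$ with $C_0\ge1$ sufficiently large. By (1) and (3), for large $n$,
$$V^-_{n+1}\le(1+\Lambda'\beta_n+C\alpha_n)V_n\le e^{\Lambda\beta_n}V_n.$$
Each of the finitely many earlier steps multiplies $V_n$ by at most a constant, and $V_n\le C$ on $S\cup\{0\}$. Therefore
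$$N_n\le Ce^{\Lambda a_n}\le CH_n.$$
Comparison with an integral shows that the sum of $\beta_jN_j$ over the steps $j<n$ of any one gap is at most $CH_n$. The same holds for any one block, because the steps before its last gap have total fast length less than $L$.

The hypothesis implies $a_n=O(\ln n)$. Block $i$ therefore has fast length $O(\ln b_{i+1})$ and contains $O(b_{i+1}^\beta\ln b_{i+1})$ steps. Hence $b_{i+1}/b_i\to1$, and the blocks have bounded slow length. For $n$ in gap $k$, we obtain
$$\|x_n\|\le2R_\theta+C\eta_{n_k}H_n\le C.$$
Since $\eta_{n-1}\|y_n\|\le C$ as well, $\|z_n\|\le C$.

Finally, $J_{n_{k+1}}\le C\sum_{j=n_k}^{n_{k+1}-1}\beta_jN_j$ and $\alpha_j\|\zeta_{j+1}\|\le C\eta_j\beta_jN_j$. So the sum of $e_{j+1}$ over the steps $j<n$ of block $i$ is at most $C\eta_{b_i}H_n$. A bad block $i$ makes only the steps of blocks $i$ and $i+1$ unsound, and for those steps $\Phi_{j+1,n}\le C\Phi_{b_i,n}$. Using the first bound in (16),
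$$B_{m,n}\le CH_n\sum_{i:\,b_i<n}I_i\,\frac{\Phi_{b_i,n}\alpha_{b_i}}{\beta_{b_i}}\le C\alpha_nH_n\sum_ib_i^\beta I_i=C\alpha_nH_n\Xi.\qquad∎$$
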